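\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\bm{\pi}}

\begin{document}

\title{A Short Exact Analysis of the Age of Information in Shared Edge Computing Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clients that offload periodic tasks to one edge server compete for its capacity, and their results lose freshness as they do. Chiariotti analyzed this effect for clients with a common period, arbitrary offsets, and identically distributed exponential service, when each new frame displaces the unfinished frame of the same client. That analysis gives the distributions of the latency and of the Peak Age of Information (PAoI), and the average Age of Information (AoI), under First In First Out (FIFO) and equal-share Generalized Processor Sharing (GPS) service. In this work, we give a simpler proof for the same model. All three metrics are read off one function, the probability that a client is still waiting for a delivery a given time after generating a frame, and one matrix product gives this function under both policies. The proof needs no conditioning on a previous success, no moments of the time between successful frames, and no diagonalization. The average AoI of unsynchronized clients, previously approximated in general, is obtained exactly.
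\end{abstract}

\section{Introduction}\label{sec:intro}

Vehicles and extended reality headsets produce sensor frames at a steady pace, and may leave their processing to a nearby edge server. Since they act on the most recent result they hold, what matters to them is how old that result is. The Age of Information (AoI)~\cite{kaul} measures this, and the Peak AoI (PAoI) records its value just before each new result arrives. When the server is shared, both depend on whether it processes frames one at a time, as in First In First Out (FIFO) queuing, or all together, as in Generalized Processor Sharing (GPS).

Chiariotti~\cite{chiariotti} studied these two policies for $N$ clients that generate frames in batches with a common period $\tau$, assuming exponential service and preemption of outdated frames. The main result of that work, presented as a sequence of formulas, is the determination of the latency distribution, the PAoI distribution, and the average AoI $\bar\Delta$ of each client. The average is the hardest part. It starts from the geometric formula
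\begin{equation}\label{eq:geometric}
 \bar\Delta=\frac{\E{Y^2}/2+\E{TY}}{\E{Y}},
\end{equation}
where $Y$ separates the generation times of two successive delivered frames and $T$ is the latency of the second. The three expectations are found by conditioning on a success and diagonalizing a matrix. As the matrix need not be diagonalizable, it is randomly perturbed, and the outcome is an approximation. Each policy also needs its own calculation of the conditional latency and of its mean.

In this work, we start the clock when a frame is generated, \emph{whether or not that frame will be delivered}, and consider the time $W$ until the client next receives a result. Generation instants are deterministic, so the server is then in its ordinary steady state and nothing has to be conditioned on. For the model of~\cite{chiariotti}, our contributions are the following:
\begin{itemize}
 \item We express the three metrics through the tail of $W$ by an elementary counting argument, and read off the closed forms for synchronized clients;
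 \item We compute this tail for all batch sizes, offsets, and loads with one argument for both policies. This proves the main result of~\cite{chiariotti}, stated here as Theorem~\ref{thm:main}, with an exact average AoI and with the existence of all long-run limits;
 \item We show that a dropped frame resets the FIFO system, so that the matrix powers and the inverse in the theorem reduce to scalars for this policy.
\end{itemize}

Sec.~\ref{sec:related} reviews the work that we build on, and Sec.~\ref{sec:sys} defines the model. Sec.~\ref{sec:sync} and Sec.~\ref{sec:batch} treat synchronized and batch generation. Sec.~\ref{sec:results} compares the formulas with the original ones, and Sec.~\ref{sec:conc} closes the paper.

\section{Related Work}\label{sec:related}

The closest work is~\cite{chiariotti}, and we know of no other method that has been applied to its model. We take from it the state variables of the two policies and the matrix that describes a period in which a frame is dropped, but we use none of its results. All comparisons and equation numbers refer to its arXiv version.

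Formula~\eqref{eq:geometric} is the usual route to the average AoI, and the dependence between $T$ and $Y$ is its usual obstacle~\cite{survey}. Inoue \emph{et al.}~\cite{inoue} gave a general relation that recovers the AoI distribution from those of the latency and PAoI. Both approaches sample the system at successful updates.

Looking forward from a fixed instant is a known alternative. Champati \emph{et al.}~\cite[Lemma~2]{champati} express an age violation of a periodic source through the departure time of the first packet generated after a given instant. Cao~\cite[Eq.~(20)]{cao} and the authors of~\cite[Eq.~(12)]{parallel} use the fact that the stationary AoI is distributed as the time until a newly generated update is delivered. The identity $\bar\Delta=\tau/2+\E{W}$ below is the periodic form of this fact, and our PAoI identity is a counterpart of the relation in~\cite{inoue}, so we do not claim either as a new principle. We prove both directly, the first by applying the counting argument behind Little's law~\cite{little} to the version age~\cite{gossip}.

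On the computational side, Akar and Gamgam~\cite{akar} obtain age distributions from absorbing Markov chains, a method later applied to an edge server with Poisson sources~\cite{edge}. Processor sharing has been studied with stochastic hybrid systems in~\cite{ps}. Our $W$ is an absorption time too, but it ends at the first delivery, so the chain does not have to follow one frame to its delivery and then wait for another. We also use two standard devices, uniformization~\cite{jensen} and coupling from the past~\cite{propp}. What we add is the observation that these ideas reduce the whole analysis of~\cite{chiariotti} to one matrix product.

\section{System Model}\label{sec:sys}

A server is shared by $N$ clients, divided into $B$ batches of sizes $N_1,\ldots,N_B\geq1$. Each client in batch $b$ generates its frame $i$ at time $i\tau+a_b$, where $\tau>0$ and
\[
 0=a_1\leq a_2\leq\cdots\leq a_B\leq a_{B+1}=\tau.
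\]
The gap after batch $b$ has length $\delta_b=a_{b+1}-a_b$. Batches enter in cyclic order, even when a gap is zero, and the frames of each arriving batch are put in a fresh uniformly random order. Service requirements are independent and exponential with rate $\mu>0$. A frame is \emph{pending} until it is either delivered, i.e., completed, or dropped, which happens when the next frame of its client arrives. There are two policies:
\begin{itemize}
 \item Under GPS, each of $x$ pending frames is served at rate $\mu/x$;
 \item Under FIFO, the pending frame that entered first is served at rate $\mu$. As in the analysis of~\cite{chiariotti}, a new frame joins the end of the queue even if it displaces an older one.
\end{itemize}
The system is \emph{synchronized} if $B=1$.

We follow one \emph{tagged} client. After shifting time and relabeling the batches cyclically, we can assume that it belongs to batch 1. Its AoI is $\Delta(t)=t-j\tau$, where $j$ is its latest frame delivered by time $t$; the interval before the first delivery is disregarded. The latency of a delivered frame is the time from its generation to its delivery, and its PAoI is the value of $\Delta$ just before that delivery. We seek the long-run fraction $\sigma$ of tagged frames that are delivered, the long-run distribution functions $P_T$ and $P_\Psi$ of latency and PAoI among these frames, and the time average $\bar\Delta$ of $\Delta(t)$.

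Since service is memoryless, we can drive the server with a Poisson process of \emph{ticks} of rate $\mu$. Each tick completes one pending frame, if there is any: the first one under FIFO, and a uniformly chosen one under GPS. The uniform choice can be made by picking a batch with probability proportional to its number of pending frames, and completing the first of these in the random order of the batch. Indeed, going through a uniformly random order is the same as sampling without replacement.

Under both policies, then, each batch is served in its random order, and the \emph{counts} of pending frames in the batches evolve independently of these orders. The tagged frame is among the last $c$ of its batch with probability $c/N_1$, which gives the following property.
\begin{itemize}
 \item[(P)] Given the whole trajectory of the counts, the current tagged frame is pending with probability $c/N_1$ at a moment when batch 1 has $c$ pending frames. Such events for different tagged frames are conditionally independent.
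\end{itemize}

The only limit theorem we need is the ergodic theorem~\cite[Ch.~6]{durrett}: if $(X_i)$ is stationary and ergodic and $g(X_0,X_1)$ is integrable, then $\frac1n\sum_{i<n}g(X_i,X_{i+1})\to\E{g(X_0,X_1)}$ almost surely. A sequence obtained by applying a fixed measurable function to the shifts of an independent and identically distributed (i.i.d.) sequence is stationary and ergodic.

\section{Analysis: Synchronized Frame Generation}\label{sec:sync}

We begin with the reduction to one variable, which holds for every $B$. Let $W_i$ be the time from $i\tau$ to the next delivery for the tagged client. Almost surely no tick falls on a multiple of $\tau$, so there are two cases:
\begin{equation}\label{eq:cases}
 \begin{aligned}
 &W_i<\tau: &&\text{frame $i$ is delivered, with latency $W_i$;}\\
 &W_i>\tau: &&\text{frame $i$ is dropped, and $W_i=\tau+W_{i+1}$.}
 \end{aligned}
\end{equation}

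\begin{lemma}\label{lem:reduction}
Suppose that $(W_i)$ is stationary and ergodic with finite mean, and let $q(x)=\Pr(W_0>x)$. Then, almost surely, $\sigma=1-q(\tau)>0$ and, for $0\leq t\leq\tau\leq\psi$,
\begin{equation}\label{eq:reduction}
 P_T(t)=\frac{1-q(t)}{\sigma},\qquad
 P_\Psi(\psi)=1-\frac{q(\psi-\tau)-q(\psi)}{\sigma},\qquad
 \bar\Delta=\frac\tau2+\int_0^\infty q(x)\,dx.
\end{equation}
\end{lemma}

\begin{proof}
The expressions for $\sigma$ and $P_T$ follow from~\eqref{eq:cases} and the ergodic theorem. If $\sigma$ were zero, almost surely no frame would be delivered, and $W_0$ would be infinite.

If frame $i$ is delivered, the following peak is $\tau+W_{i+1}$. The event $\{\tau+W_1>\psi\}$ has probability $q(\psi-\tau)$, and by~\eqref{eq:cases} the part of it in which frame 0 is dropped is exactly $\{W_0>\psi\}$. Peaks above $\psi$ thus occur at a rate of $q(\psi-\tau)-q(\psi)$ per period, out of $\sigma$ peaks per period.

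For the average, let $L(t)$ count the intervals $[i\tau,i\tau+W_i)$, $i\geq0$, that contain $t$. If $j$ is the latest frame delivered by time $t$, these are the intervals with $j<i\leq\lfloor t/\tau\rfloor$. Hence
\[
 \Delta(t)=(t\bmod\tau)+\tau L(t).
\]
Over $[0,n\tau]$, the first term has average $\tau/2$ and the second has average $\frac1n\sum_{i<n}\min\{W_i,(n-i)\tau\}$. For every fixed integer $\ell\geq1$, this lies between $\frac1n\sum_{i\leq n-\ell}\min\{W_i,\ell\tau\}$ and $\frac1n\sum_{i<n}W_i$. Letting $n\to\infty$ and then $\ell\to\infty$ shows that it tends to $\E{W_0}=\int_0^\infty q(x)\,dx$. As $\Delta\geq0$, convergence along multiples of $\tau$ is enough.
\end{proof}

Latencies are below $\tau$ and peaks are above $\tau$, so~\eqref{eq:reduction} gives both distributions in full. To evaluate it, we write the probability of $k$ ticks in time $t$, and its integral, as
\begin{equation}\label{eq:poisson}
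 p_k(t)=\frac{(\mu t)^ke^{-\mu t}}{k!},\qquad
 \int_0^t p_k(u)\,du=\frac{\gamma_{k+1}(\mu t)}{\mu\,k!},
\end{equation}
where $\gamma_{k+1}(x)=\int_0^x y^ke^{-y}dy$ is the lower incomplete gamma function.

Now let $B=1$. Every period starts with $N$ new frames, so the periods are i.i.d. By (P), the tagged frame is still pending after a time $u<\tau$ with probability
\[
 r(u)=\sum_{k=0}^{N-1}\frac{N-k}{N}\,p_k(u),
\]
and it is dropped with probability $r(\tau)<1$. Therefore $q(m\tau+u)=r(\tau)^m r(u)$. Lemma~\ref{lem:reduction} gives $\sigma=1-r(\tau)$ and, for $0\leq u<\tau$ and integers $m\geq1$,
\begin{equation}\label{eq:sync}
 \begin{gathered}
 P_T(u)=\frac{1-r(u)}{\sigma},\qquad
 P_\Psi(m\tau+u)=1-(1-\sigma)^{m-1}r(u),\\
 \bar\Delta=\frac\tau2+\sum_{k=0}^{N-1}\frac{(N-k)\gamma_{k+1}(\mu\tau)}{\mu\sigma N\,k!}.
 \end{gathered}
\end{equation}

\section{Analysis: Batch Frame Generation}\label{sec:batch}

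With several batches, unfinished work passes from one period to the next, and the number $r(\tau)$ becomes a matrix. A policy enters the calculation through a finite state $s$ and three objects:
\begin{itemize}
 \item The transition matrix $\mb A_b$ of the arrival of batch $b$;
 \item The transition matrix $\mb D$ of one tick, which leaves the empty state unchanged;
 \item The column vector $\mb h_b$, where $h_b(s)$ is the fraction of batch 1 that is pending in state $s$ when $b$ is the latest batch to have arrived.
\end{itemize}

\subsection{GPS Operation}

The state is the vector of counts $s=(s_1,\ldots,s_B)$, with $0\leq s_b\leq N_b$. The arrival $\mb A_b$ sets $s_b$ to $N_b$. In a nonempty state, $\mb D$ lowers $s_j$ by one with probability $s_j/(s_1+\cdots+s_B)$. Finally, $h_b(s)=s_1/N_1$.

\subsection{FIFO Queuing}

List all frames in their order of entry. The last $N$ are the current frames of the $N$ clients. A tick removes the earliest pending frame, while an arrival appends a batch and drops the pending frames that are no longer among the last $N$. The pending frames thus always form a final segment of the list, and the state is its length $s\in\{0,\ldots,N\}$. The arrival $\mb A_b$ takes $s$ to $\min\{s+N_b,N\}$, and $\mb D$ takes $s$ to $[s-1]^+$, where $[x]^+=\max\{x,0\}$. As batches $2,\ldots,b$ stand behind batch 1,
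\[
 h_b(s)=\min\left\{1,\frac{[s-N_2-\cdots-N_b]^+}{N_1}\right\}.
\]

\subsection{Timeliness Metrics}

From here on, the policy plays no role. Since $N$ ticks empty the server, we have $\mb D^k=\mb D^N$ and $\mb D^k\mb h_b=\mb 0$ for $k\geq N$. The transition matrix over a time $t$ without arrivals is then a finite sum:
\[
 \mb G(t)=\sum_{k\geq0}p_k(t)\mb D^k=\mb D^N+\sum_{k=0}^{N-1}p_k(t)\left(\mb D^k-\mb D^N\right).
\]
Let $S_i$ be the state just before batch 1 enters at time $i\tau$, and define
\begin{equation}\label{eq:matrices}
 \mb M_1=\mb A_1,\qquad
 \mb M_{b+1}=\mb M_b\mb G(\delta_b)\mb A_{b+1},\qquad
 \mb P=\mb M_B\mb G(\delta_B),\qquad
 \mb F=\mb P\operatorname{diag}(\mb h_B).
\end{equation}
Thus $\mb M_b$ leads from $S_i$ to the state just after batch $b$ arrives, and $\mb P$ leads from $S_i$ to $S_{i+1}$. By (P), $F(s,s')$ is the probability of going from $s$ to $s'$ while the tagged frame is dropped. The counterpart of $r(u)$, for $a_b\leq u<a_{b+1}$, and its integral are the column vectors
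\begin{align}
 \mb f(u)&=\mb M_b\mb G(u-a_b)\mb h_b=\sum_{k=0}^{N-1}p_k(u-a_b)\,\mb M_b\mb D^k\mb h_b,\label{eq:f}\\
 \mb w&=\int_0^\tau\mb f(u)\,du=\sum_{b=1}^B\sum_{k=0}^{N-1}\frac{\gamma_{k+1}(\mu\delta_b)}{\mu\,k!}\,\mb M_b\mb D^k\mb h_b.\label{eq:w}
\end{align}
We write $\mb I$ for the identity matrix and $\one$ for the all-ones column.

\begin{theorem}\label{thm:main}
Consider the model of Sec.~\ref{sec:sys} under GPS or FIFO, with any $\mu,\tau>0$, batch sizes, and offsets. There is a unique probability row vector $\bpi$ with $\bpi\mb P=\bpi$, and $\mb I-\mb F$ is invertible. From every initial state, the long-run metrics exist almost surely and, for $0\leq u<\tau$ and integers $m\geq1$, they are
\begin{align}
 \sigma&=1-\bpi\mb F\one,\label{eq:sigma}\\
 P_T(u)&=\sigma^{-1}\left(1-\bpi\mb f(u)\right),\label{eq:latency}\\
 P_\Psi(m\tau+u)&=1-\sigma^{-1}\bpi(\mb I-\mb F)\mb F^{m-1}\mb f(u),\label{eq:peak}\\
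 \bar\Delta&=\frac\tau2+\bpi(\mb I-\mb F)^{-1}\mb w.\label{eq:mean}
\end{align}
\end{theorem}

\begin{proof}
\emph{Steady state.} Fix a gap of positive length, and call a period \emph{clearing} if this gap contains at least $N$ ticks. This has some probability $\varepsilon>0$. In a clearing period, the server is empty at the end of the gap and the tagged frame is delivered, whatever happened before. The row sums of the nonnegative matrix $\mb F$ are therefore at most $1-\varepsilon$, and $\sum_{m\geq0}\mb F^m$ converges to $(\mb I-\mb F)^{-1}$.

The random inputs of the periods (ticks, orders, and uniform variables for the GPS choices) are i.i.d. Extend them to negative periods, and define each $S_i$ by running the system from the last clearing period before period $i$. Then $(S_i,W_i)$ is a fixed function of the shifted inputs, so it is stationary and ergodic. As $S_0$ depends only on earlier inputs, its law $\bpi$ satisfies $\bpi\mb P=\bpi$. A system started from any state at time 0, with the same inputs, agrees with this one after the first clearing period. Its state distribution thus converges to $\bpi$, which proves uniqueness, and it has the same long-run metrics.

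\emph{The tail of $W_0$.} Let $m\geq0$ and $a_b\leq u<a_{b+1}$, and let $S'$ be the state at time $m\tau+u$. We have $W_0>m\tau+u$ exactly when frames $0,\ldots,m-1$ are dropped and frame $m$ is still pending at that time. By (P) and the Markov property,
\begin{equation}\label{eq:q}
 q(m\tau+u)=\E{h_B(S_1)\cdots h_B(S_m)\,h_b(S')}=\bpi\mb F^m\mb f(u).
\end{equation}
It follows that $\int_0^\infty q(x)\,dx=\sum_{m\geq0}\bpi\mb F^m\mb w=\bpi(\mb I-\mb F)^{-1}\mb w$, which is finite. Also, $q(\tau)=\bpi\mb F\one$, the probability that frame 0 is dropped. Substituting into Lemma~\ref{lem:reduction} gives~\eqref{eq:sigma}--\eqref{eq:mean}.
\end{proof}

This completes the proof of the main result. Under FIFO, the formulas simplify further, because the queue is full right after a frame is dropped.

\begin{corollary}\label{cor:fifo}
Under FIFO, let $\rho$, $f_N(u)$, and $w_N$ be the entries of $\mb F\one$, $\mb f(u)$, and $\mb w$ at the full state $N$. For integers $m\geq1$ and $0\leq u<\tau$,
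\[
 q(m\tau+u)=(1-\sigma)\rho^{m-1}f_N(u),\qquad
 \bar\Delta=\frac\tau2+\bpi\mb w+\frac{1-\sigma}{1-\rho}\,w_N.
\]
\end{corollary}

\begin{proof}
If tagged frame $i$ is dropped, then $S_{i+1}>N-N_1$, so the arrival of batch 1 takes the system to state $N$. The next period thus runs as if $S_{i+1}=N$. In the event $\{W_0>m\tau+u\}$, the first drop has probability $1-\sigma$, each of the other $m-1$ has conditional probability $\rho\leq1-\varepsilon$, and frame $m$ is then pending with probability $f_N(u)$. Integrating $q$ gives the average.
\end{proof}

\section{Comparison of the Results}\label{sec:results}

We now match the formulas with those of~\cite{chiariotti}; the proofs above do not depend on this section. In the synchronized case, \eqref{eq:sync} gives its Eqs.~(9), (10), and~(14). For example, with $\mu=5$ and $\tau=1$ we get $\bar\Delta\approx0.7000$, $0.8017$, and $0.9083$ for $N=1,2,3$, the values plotted in its Fig.~4(b).

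In the batch case, our $\mb P$ is the block of the $B$-step transition matrix of~\cite{chiariotti} that belongs to the tagged batch, and $\mb F$ is its failure matrix $\mb P_{\bar D}$. The entry of $\mb f(u)$ at state $s$ is its $1-\sigma(s)P_{T|S}(u|s)$. Its PAoI formula, Eq.~(30), then reads
\[
 P_\Psi(m\tau+u)=1-\sigma^{-1}\bpi(\mb P-\mb F)\mb F^{m-1}\mb f(u),
\]
which is~\eqref{eq:peak} because $\bpi\mb P=\bpi$. Its latency formulas, Eqs.~(25) and~(49), both become~\eqref{eq:latency}.\footnote{These identifications correct a few evident misprints in~\cite{chiariotti}. The sum in Eq.~(9) needs a factor $1/\sigma$, the summand in Eq.~(25) needs a factor $\sigma(s)$, the denominator of Eq.~(49) should contain $\sigma(s')$, and the factor $s_1'-N_{s_0}$ in Eq.~(51) should be $s_1'-(N-N_{s_0})$.} Finally, \eqref{eq:mean} is the exact value of the time average that its Eqs.~(31)--(40) and~(52) approximate. The intermediate quantities of that calculation are still available if wanted: the PAoI is $\Psi=Y+T$, where $Y$ is a multiple of $\tau$ and $T<\tau$, so~\eqref{eq:peak} determines the joint law of $Y$ and $T$.

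The perturbation alone could be removed from~\cite{chiariotti} by summing its series with $(\mb I-\mb F)^{-2}$ and $(\mb I-\mb F)^{-3}$. That repair would keep the transition probabilities conditioned on success, the three expectations in~\eqref{eq:geometric}, and the separate conditional latency calculations for the two policies. Here, Lemma~\ref{lem:reduction} and the product~\eqref{eq:q} take the place of all of these.

The shorter proof does not cost more computation. Let $d$ be the number of states, which is $\prod_b(N_b+1)$ under GPS and $N+1$ under FIFO. Since $N<d$ and $\mb D$ has at most $B$ nonzero entries per row, forming~\eqref{eq:matrices} and~\eqref{eq:w} and solving for $\bpi$ and $\bar\Delta$ takes $O(Bd^3)$ arithmetic operations, given the scalars in~\eqref{eq:poisson}. Each value of~\eqref{eq:latency} then takes $O(d^2)$ operations, and each value of~\eqref{eq:peak} takes $O(md^2)$. The bounds stated in~\cite{chiariotti} are $O(B^3d^3)$ for the latency and $O(mB^3d^3)$ for the PAoI. The synchronized formulas take $O(N)$ operations in both works.

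\section{Conclusion}\label{sec:conc}

We have rederived the latency distribution, the PAoI distribution, and the average AoI of periodic clients that share an exponential server under GPS or FIFO, with outdated frames dropped. All three follow from the time between a generation instant and the next delivery, whose tail is one matrix product, and the average AoI comes out exactly at every load.

Lemma~\ref{lem:reduction} uses neither the policy nor the service law beyond~\eqref{eq:cases}, so a study of other servers can concentrate on the same tail. Under GPS, the number of states is still exponential in the number of batches, as in~\cite{chiariotti}, and we leave open whether a smaller exact description exists.

\end{document}
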